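# A Little Goes a Long Way: The Byzantine Threshold of Bounded-Payment Peer Prediction for the Verifier's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction can pay blockchain verifiers for costly checks without access to the ground truth. Zhao, Chen and Zhou (2024) proved that an incentive-aligned scoring rule exists when the belief matrix is invertible, and that it survives small enough shares of dishonest proofs and malicious verifiers.

We determine what share of malicious verifiers can be tolerated by arbitrary scoring rules with bounded rewards and penalties. For a known finite observation model with separated beliefs, and for all but finitely many positive incentive margins, there is an explicit threshold $\alpha^*$. Below it, payments can stay bounded as the number $N$ of peers grows. Above it, they must be exponential in $N$. If the threshold is set by the closest pairs of proof types and two nondegeneracy conditions hold, then payments in $[-K,K]$ tolerate a maximum of $\alpha^*N+\Theta(\sqrt{N\log K})$ malicious peers, for $K$ between a constant and a small exponential in $N$. In the Proof-of-Learning benchmark of Zhao et al., $\alpha^*=3/11$ for every cheating-rate bound below $1/6$, whereas no pairwise rule reaches $1/13$.

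## 1. Introduction

A blockchain relies on verifiers to check the content that provers submit. When cheating is rare and checking is expensive, a verifier is tempted to approve without checking. This is the Verifier's Dilemma (Luu et al., 2015). It is most severe in decentralized AI, where a check may repeat part of a training run.

Zhao, Chen and Zhou (2024), henceforth ZCZ, address the dilemma by planting flags in proofs and scoring verifiers against one another. They ask for *$\delta$-incentive alignment* ($\delta$-IA): honest verification has expected utility at least $\delta$, while lying or skipping the check has expected utility at most $-\delta$.

Their basic theorem assumes that the matrix $B$ of beliefs about a peer's observation is invertible and that valid proofs never look dishonest. It gives a $\delta$-IA rule for every $\delta$, and the incentives persist for some positive rate of dishonest proofs. Averaging the rule over $N$ peers tolerates $\frac{\delta}{2K}N$ malicious peers, where $K$ bounds the absolute payments.

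These conditions are sufficient, and they concern only *pairwise* rules, which average a two-player score. They leave open how much robustness a given $K$ can buy. The question matters because penalties are limited by deposits and large rewards cause inflation.

### 1.1 Our Contribution

We prove upper and lower bounds over all scoring rules. The observation model is finite and known, and the constructions are for large $N$.

1. **The threshold.** We replace invertibility by a weaker separation condition, which is necessary if every margin is to be attainable. For all but finitely many $\delta>0$, we then find the malicious share $\alpha^*$ at which the required payments pass from bounded to at least exponential. Below $\alpha^*$, and outside finitely many shares, a linear program gives the limit of the optimal payment bound (Theorem 1, Section 4).

2. **The value of larger payments.** Under the further conditions of Section 5, the optimal tolerance is $\alpha^*N+\Theta(\sqrt{N\log K})$ for $K_0\le K\le e^{\kappa N}$, where $K_0$ and $\kappa$ are constants (Theorem 2). Past $\alpha^*$, an attacker can equalize the expected report counts of two proof types. Our rule distinguishes them through their variances.

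3. **The cheating rate.** In the lossy-channel model of ZCZ, with cheating rarer than each valid type, one explicit inequality decides whether every margin is attainable. It replaces the unspecified rate in their basic theorem. For large enough margins, $\alpha^*$ has a closed form that depends on neither the cheating rate nor the flag rates (Theorem 3, Section 6).

Table 1 compares the guarantees on the benchmark of ZCZ.

| Rule | Payment bound | Malicious share of peers |
|---|---|---|
| Computed by ZCZ | $7.4$ | $1/74\approx1.4\%$ certified |
| Any pairwise rule | any | less than $1/13\approx7.7\%$ |
| Theorem 1 | tends to $2.4$ (optimal) | any fixed share below $3/11\approx27.3\%$ |
| Theorem 2 | $K\in[K_0,e^{\kappa N}]$ | $3/11+\Theta(\sqrt{(\log K)/N})$ (optimal) |

*Table 1. The Proof-of-Learning benchmark with $\delta=0.2$ and no dishonest proofs.*

## 2. Background and Related Work

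Peer prediction is due to Miller et al. (2005). The construction of ZCZ, which is the closest work to ours, builds on Crémer and McLean (1988). Lopomo et al. (2018) extend the Crémer–McLean condition to sets of beliefs. Our separation condition is their set-valued convex independence, with a lazy verifier added as one more type. Frongillo and Witkowski (2017) optimize the tolerance of peer prediction to inaccurate beliefs.

Other work treats dishonest groups. Jurca and Faltings (2009) use linear programming and several reference reports to compute collusion-resistant rewards for binary signals. Han et al. (2025) study deviations by groups of bounded size. Schoenebeck et al. (2021) reduce peer prediction with adversaries to robust learning and obtain approximate truthfulness over many tasks. Here there is a single task, the incentive constraints hold exactly, and the quantity of interest is the size of the payments.

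Several of our tools are borrowed. The attack behind our lower bounds is the contamination of Huber (1964), with the indistinguishability argument used by Chen et al. (2016). Lemma 1 is a finite duality in the spirit of Strassen (1965). Similar transport dualities describe adversarial classification (Bhagoji et al., 2019; Pydi and Jog, 2020). The contour integral in Lemma 4 uses the damping idea of Carleman's formulas (see Aizenberg, 1993). Complex analysis also controls the size of linear estimators in population recovery (Moitra and Saks, 2013).

## 3. Basic Modeling of Verification Games with Bounded Payments

A proof has a hidden type $\theta$ in a finite set $\Theta$. A verifier who checks it observes $x\in S$, where $|S|=k\ge2$, and pays a cost $c(x)\ge0$. Given $\theta$, observations are independent with a known law $O_\theta$. These laws are distinct and form the rows of a matrix $O$. A lazy verifier observes $\bot$, with $c(\bot)=0$. Write
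$$d(\theta,\theta')=\mathrm{TV}(O_\theta,O_{\theta'}),\qquad d_{\min}=\min_{\theta\ne\theta'}d(\theta,\theta'),\qquad \delta_0=\tfrac12\big(\max_S c-\min_S c\big).$$

**Beliefs.** The prior is known only to lie in some set. For $x\in S\cup\{\bot\}$, let $P_x\subseteq\Delta(\Theta)$ be the closed convex hull of the possible beliefs about $\theta$ after observing $x$. Thus $P_\bot$ contains the priors. The general results use only that these sets are nonempty, compact and convex. The point mass at $\theta$ is denoted by $e_\theta$.

**Scoring rules.** Each verifier has $N$ peers. If she reports $z$ and they report $y\in S^N$, she receives $R(z,y)$. The *payment bound* of the rule is $\max|R|$. A randomized rule can be replaced by its expectation without increasing this bound.

**Attacks.** An *$f$-attack* $A$ specifies, for each $\theta$, a random set $M$ of at most $f$ peers together with their reports. Given these and $\theta$, the other peers report independently from $O_\theta$. As in ZCZ, the attacker does not see the honest peers' observations. We let the attacker know $\theta$, but the lower bounds do not depend on this (Remark 3). Let $r^A_\theta(z)$ be the expected reward for reporting $z$, given $\theta$.

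### 3.1 Robust Incentive Alignment

We use the interim form of $\delta$-IA, which is the form imposed in the linear programs of ZCZ.

**Definition 1.** A rule is *$\delta$-IA against $f$ peers* if, for every $f$-attack $A$, every $x\in S\cup\{\bot\}$, every $\beta\in P_x$ and every $z\in S$,
$$\sum_\theta\beta(\theta)\,r^A_\theta(z)-c(x)\quad\begin{cases}\ge\delta,&z=x,\\ \le-\delta,&z\ne x.\end{cases}$$
For fixed $\delta$, let $K_N(f)$ be the least payment bound of such a rule, or $\infty$ if there is none. Let $f_N(K)$ be the largest $f$ with $K_N(f)\le K$.

**Definition 2.** The beliefs are *separated* if, for every $z\in S$, the set $P_z$ is disjoint from $Q_z=\operatorname{conv}\bigcup_{x\ne z}P_x$. The union includes $x=\bot$.

### 3.2 Relation to the Invertibility Condition

In ZCZ, $\Theta=S=\{0,F_1,\dots,F_m,1\}$ with $m\ge1$. The types are honest, flagged and dishonest. A *principal* prior $p$ gives type $1$ no mass and gives each observation other than $1$ positive probability. With a cheating rate of at most $\epsilon$, the possible priors are
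$$\Pi_\epsilon=\{\pi\in\Delta(\Theta):\ \pi(1)\le\epsilon,\ \ \pi(s)\le p(s)\text{ for }s\ne1\}.$$
Only type $1$ produces observation $1$, so $P_1=\{e_1\}$. The entry $B_{xy}$ is the principal probability that a peer observes $y$, given one's own observation $x$.

**Proposition 1.**

*(a) In this setting, if $B$ is invertible, then the rows of $O$ are distinct and the beliefs are separated for all small enough $\epsilon$.*

*(b) In the general model, if the beliefs are not separated and $\delta>\delta_0$, then $K_N(0)=\infty$ for every $N$.*

The proof is in Appendix A.1.

## 4. Theoretical Guarantee: LP Modeling and the Byzantine Threshold

### 4.1 The Threshold

For laws $\lambda,\lambda'$ on $S$, we have $\sum_x\max\{\lambda(x),\lambda'(x)\}=1+\mathrm{TV}(\lambda,\lambda')$. Therefore
$$\exists\,\nu,\nu'\in\Delta(S):\ (1-\alpha)\lambda+\alpha\nu=(1-\alpha)\lambda'+\alpha\nu'\iff\alpha\ge\frac{\mathrm{TV}(\lambda,\lambda')}{1+\mathrm{TV}(\lambda,\lambda')}.\tag{1}$$
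So a malicious share $\alpha$ can confuse types at distance up to $\alpha/(1-\alpha)$. Incentives depend on beliefs, so we extend the distance to beliefs. The *bottleneck distance* is
$$D(\beta,\gamma)=\min_{\omega}\ \max_{(\theta,\theta'):\,\omega(\theta,\theta')>0}d(\theta,\theta'),$$
where $\omega$ ranges over the couplings of $\beta$ and $\gamma$.

**Definition 3.** Let $\widehat Q_z=\operatorname{conv}\bigcup_{x\ne z}\big(P_x\times\{c(x)\}\big)$. For $\delta\ge0$, a *$\delta$-confusion* consists of $z\in S$, $\beta\in P_z$ and $(\gamma,\bar c)\in\widehat Q_z$ with $\bar c\le c(z)+2\delta$. Define
$$d_\delta=\min_{\delta\text{-confusions}}D(\beta,\gamma),\qquad \alpha^*=\frac{d_\delta}{1+d_\delta}.$$
A margin $\delta>0$ is *regular* if $d_{\delta'}=d_\delta$ for some $\delta'\in[0,\delta)$.

Confusions exist because $c(\bot)=0$. The function $\delta\mapsto d_\delta$ is nonincreasing and takes finitely many values, so only finitely many margins are irregular. For $\delta\ge\delta_0$ the condition on $\bar c$ is automatic, so every $\delta>\delta_0$ is regular. Separation gives $d_\delta\ge d_{\min}$.

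This inequality can be strict. Take three equally likely types that produce a positive binary observation with probabilities $0.1$, $0.2$ and $0.9$. The third type has mass $3/4$ after a positive observation, $1/3$ after no observation, and $1/18$ after a negative one. Every confusion must move mass into or out of that type. Hence $d_\delta\ge0.7$, although $d_{\min}=0.1$.

### 4.2 The Linear Program

For each report $z$ and type $\theta$, we introduce a floor $a_z(\theta)$ and a ceiling $b_z(\theta)$ on the expected reward. When two types can be confused, the floor of either must not exceed the ceiling of the other. This gives the program
$$\begin{aligned}
LP(t,\delta):\quad\text{minimize }\ &K\\
\text{s.t. }\ &a_z,b_z\in[-K,K]^\Theta,\\
&a_z(\theta)\le b_z(\theta')&&\text{if }d(\theta,\theta')\le t,\\
&\beta\cdot a_z\ge c(z)+\delta&&\text{for }\beta\in P_z,\\
&\gamma\cdot b_z\le c(x)-\delta&&\text{for }x\ne z,\ \gamma\in P_x,
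\end{aligned}$$
with constraints for every $z\in S$. The program does not depend on $N$, and it is finite when the belief sets are polytopes. Let $K_\infty(\alpha)$ be its value at $t=\alpha/(1-\alpha)$.

Write $\mathrm{KL}(u\|v)$ for the relative entropy between Bernoulli laws with means $u$ and $v$.

**Theorem 1 (Byzantine Threshold).** *Suppose the beliefs are separated and $\delta>0$.*

*(i) If $0\le\alpha<\alpha^*$, then $K_\infty(\alpha)<\infty$ and, as $N\to\infty$,*
$$K_N(\lfloor\alpha N\rfloor)\le K_\infty(\alpha)+e^{-\Omega(N)}.$$
*If also $\alpha>0$ and $\alpha/(1-\alpha)$ is not one of the distances $d(\theta,\theta')$, then*
$$K_N(\lfloor\alpha N\rfloor)\ge K_\infty(\alpha)-e^{-\Omega(N)}.$$

*(ii) If $\delta$ is regular, there is $\kappa_0>0$ such that, for all $N$ and all $f$ with $\alpha^*N\le f\le N$,*
$$K_N(f)\ge\kappa_0\exp\!\big(N\,\mathrm{KL}(f/N\,\|\,\alpha^*)\big).$$

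The proof is in Appendix A.2. The rule in (i) lists the types that could explain the report counts and pays the largest of their floors.

**Remark 1 (Collusion).** ZCZ also require *weak side-contract-proofness*: a coalition cannot raise the sum of its members' interim utilities, each computed from that member's own belief. When $d_\delta=d_{\min}$, the rule in (i) can be chosen to have this property for large $N$, provided colluding and malicious verifiers number at most $\alpha N$ in total.

Indeed, $t<d_{\min}$, so we may take $b_z=a_z$. By Lemma 2, the other rogue verifiers then change a member's expected reward by only $e^{-\Omega(N)}$. Each deviating member loses at least $2\delta$, while the remaining members gain at most $Ne^{-\Omega(N)}$ together.

## 5. Byzantine Robustness Beyond the Threshold

Theorem 1(ii) leaves room for about $\sqrt{N\log K}$ malicious peers beyond $\alpha^*N$. We show that this many can be tolerated. Call $O$ *nondegenerate* if the following two conditions hold.

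- **(N1)** Any three distinct types satisfy $\sum_x\max\{O_\theta(x),O_{\theta'}(x),O_{\theta''}(x)\}>1+d_{\min}$.
- **(N2)** For every pair with $d(\theta,\theta')=d_{\min}$, some $V\subseteq S$ satisfies $O_{\theta'}(V)-O_\theta(V)=d_{\min}$ and $O_\theta(V)+O_{\theta'}(V)\ne1$.

The first condition prevents three types from being confused at once. The second says that an optimal test between two closest types has different variances under them.

**Theorem 2 (Payment–Robustness Tradeoff).** *Suppose the beliefs are separated, $\delta>0$ is regular, $d_\delta=d_{\min}$, and $O$ is nondegenerate. There are constants $\kappa>0$ and $K_0>1$, independent of $N$ and $K$, such that $K_0\le K\le e^{\kappa N}$ implies*
$$\alpha^*N+\kappa\sqrt{N\log K}\ \le\ f_N(K)\ \le\ \alpha^*N+\sqrt{N\log K}.$$

The proof is in Appendices A.3 and A.4. The rule uses $O(\log K)$ randomly chosen reports to narrow the type to at most two candidates. It then applies a signed score to the remaining reports. The expectation of this score identifies the type, even when the attacker pushes the mean counts of the two candidates past each other.

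**Remark 2.** Condition (N2) cannot be omitted. Consider two types with separated beliefs and binary observations of means $u\in(0,1/2)$ and $1-u$, as in the Coin benchmark of ZCZ. Put $f=\lceil\alpha^*N\rceil$ and $h=N-f$, and corrupt $f$ uniformly random peers. Let $\lfloor(1-2u)h\rfloor\le f$ of them, chosen at random, report positively under the first type, and let none do so under the second.

The two counts are shifted binomials with equal variances and with means less than one apart. By the local limit theorem, their total variation distance tends to zero. The report vectors are exchangeable, so the same holds for them. Honest and lazy verifiers who send the same report must have expected rewards at least $2\delta$ apart. Hence $K_N(\lceil\alpha^*N\rceil)\to\infty$.

## 6. Inaccurate Priors in the Lossy-Channel Model

The *lossy-channel model* is the setting of Section 3.2 with
$$O_0=e_0,\qquad O_{F_j}=(1-\mu_j)e_0+\mu_je_{F_j},\qquad O_1=q,\quad q(1)>0.$$
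Write $p_0=p(0)$ and $p_j=p(F_j)$. We assume $0<\mu_j<1$ for all $j$.

**Theorem 3.** *In the lossy-channel model, let $0\le\epsilon<\min\{p_0,p_1,\dots,p_m\}$.*

*(a) The beliefs are separated if and only if*
$$\sum_{j=1}^m p_j\,(\mu_jp_0-\epsilon)_+\ >\ \epsilon\,\min\{p_0-\epsilon,\ q(0)p_0\}.\tag{2}$$

*(b) If (2) holds and $\delta>\delta_0$, then*
$$d_\delta=d_{\min}=\min_j\ \min\Big\{\mu_j,\ \ 1-q(0),\ \ 1-\min\{q(0),1-\mu_j\}-\min\{q(F_j),\mu_j\}\Big\}.$$

*(c) Condition (N1) always holds. Condition (N2) holds if $\mu_j\notin\{q(0),\,1-q(F_j)\}$ for every $j$.*

The proof is in Appendix A.5. By Proposition 1(b) and Theorem 1, inequality (2) holds exactly when every margin is attainable for large $N$. In the range of part (b), dishonest proofs can raise the required payments, but they do not lower $\alpha^*$.

Pairwise rules have the form $R(z,y)=\frac1N\sum_iT(z,y_i)$. They are subject to a different limit.

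**Proposition 2.** *In the general model, suppose a pairwise rule is $\delta$-IA against $f$ peers, with $\delta>0$. For $z\in S$, $\beta\in P_z$ and $\gamma\in P_\bot$, put $s=\mathrm{TV}(\beta O,\gamma O)$. Then $f/N<s/(1+s)$. In the lossy-channel model, this implies $f/N<\sum_jp_j\mu_j$.*

The proof is in Appendix A.6. As flags become rare, the tolerance of pairwise rules tends to zero, whatever their payments. In contrast, separated beliefs always give $d_\delta\ge d_{\min}\ge\min\{q(1),\mu_1,\dots,\mu_m\}$. The gain from general rules can therefore be an arbitrarily large factor.

## 7. Evaluation on the Proof-of-Learning Benchmark

In the order $(0,F_1,F_2,1)$, the benchmark of ZCZ has
$$p=(\tfrac12,\tfrac14,\tfrac14,0),\qquad \mu_1=\mu_2=\tfrac12,\qquad q=(\tfrac12,\tfrac18,\tfrac18,\tfrac14),\qquad c=(\tfrac13,2,2,2).$$

**Dishonest proofs.** Inequality (2) becomes $\frac12(\frac14-\epsilon)>\frac\epsilon4$, that is, $\epsilon<1/6$. For their rule with $\delta=0.2$, ZCZ report a numerical tolerance of $0.045$.

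**Malicious verifiers.** The closest pairs are $(F_j,1)$, at distance $3/8$. Since $c(F_1)=c(1)$, the beliefs $e_{F_1}$ and $e_1$ form a $0$-confusion. So for every $\epsilon<1/6$, every $\delta>0$ is regular and $\alpha^*=3/11$. The set $\{F_j\}$ has probabilities $1/2$ and $1/8$ under the two types, which verifies (N2). Thus Theorem 2 applies.

For pairwise rules, take $z=0$ and the principal prior. Then $\beta O=(\frac56,\frac1{12},\frac1{12},0)$ and $\gamma O=(\frac34,\frac18,\frac18,0)$. Proposition 2 gives $f/N<1/13$.

**Payments.** Let $\epsilon=0$, $\delta=0.2$ and $\alpha<3/11$. Set $a_0=b_0=(2,-2.4,-2.4,0)$. For $z\ne0$, let $a_z=b_z$ equal $2.2$ at type $z$ and $-1$ elsewhere. This solution is feasible with $K=2.4$.

To see that it is optimal, let $v$ be the average of the two flag entries of any feasible $a_0$. The posterior after observing $0$ is $(\frac23,\frac16,\frac16,0)$, so $2a_0(0)+v\ge1.6$. The lazy constraint gives $a_0(0)+v\le-0.4$. Hence $v\le-2.4$, and $K_\infty(\alpha)=2.4$.

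## 8. Discussion

For separated beliefs and regular margins, the bottleneck distance determines the malicious share that bounded payments can withstand. Under the conditions of Theorem 2, larger payments add only $\Theta(\sqrt{N\log K})$ peers. Three questions remain.

1. Theorem 2 gives the order of the second term. We have not determined its constant, or its order when the additional hypotheses fail.
2. Beyond the threshold, our rule relies on precise knowledge of $O$. It would be useful to quantify the effect of errors in $O$.
3. Our guarantees do not cover coalitions that pool their beliefs in order to raise their own total reward.

## Appendix A. Deferred Proofs

We use two bounds from Hoeffding (1963). Let $\hat\nu$ be the empirical law of $h$ independent draws from $\nu\in\Delta(S)$, or of $h$ draws without replacement from a list with empirical law $\nu$. A union bound over subsets of $S$ gives
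$$\Pr[\mathrm{TV}(\hat\nu,\nu)\ge\eta]\le2^ke^{-2h\eta^2}.\tag{3}$$
Also, for $0<\alpha<1$ and $\alpha N\le f\le N$,
$$\Pr[\mathrm{Bin}(N,\alpha)\ge f]\le e^{-N\,\mathrm{KL}(f/N\|\alpha)}\le e^{-2(f-\alpha N)^2/N}.\tag{4}$$

### A.1 Proof of Proposition 1

(a) Let $E$ be the square matrix whose row $E_x$ is the principal belief after observing $x$. Conditional independence gives $B=EO$. Hence $E$ and $O$ are invertible, and the rows of $O$ are distinct.

The principal prior is $p=\sum_x\Pr[x]E_x$, and every $\Pr[x]$ is less than one. In a convex combination of $p$ and the rows other than $E_z$, the coefficient of $E_z$ is therefore less than one. By linear independence, the combination differs from $E_z$. This proves separation at $\epsilon=0$.

The set $P_1$ does not depend on $\epsilon$, and every other $P_x$ lies within $O(\epsilon)$ of its principal belief. Separation thus persists for small $\epsilon$.

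(b) Take $\beta\in P_z\cap Q_z$, and let all peers be honest. A $\delta$-IA rule would make the expected reward of $z$ under $\beta$ at least $c(z)+\delta$ and at most $\max_Sc-\delta$. This forces $\delta\le\delta_0$. $\square$

### A.2 Proof of Theorem 1

We allow any real margin in the linear program.

**Lemma 1.** *Let $t,\delta\ge0$.*

*(a) If $t<d_\delta$, then $LP(t,\delta+\sigma)$ is feasible for some $\sigma>0$.*

*(b) If $t\ge d_\delta$ and $LP(t,\delta'')$ is feasible, then $\delta''\le\delta$.*

*Proof.* (a) The pairs $(\beta,\gamma)$ with $D(\beta,\gamma)\le t$ form the polytope
$$\mathcal C_t=\operatorname{conv}\{(e_\theta,e_{\theta'}):d(\theta,\theta')\le t\}.$$
Fix $z$. Since $t<d_\delta$, the compact convex set
$$\mathcal X=\{(\beta,\gamma,\bar c-c(z)-2\delta):\ \beta\in P_z,\ (\gamma,\bar c)\in\widehat Q_z\}$$
is disjoint from the closed convex set $\mathcal Y=\mathcal C_t\times(-\infty,0]$. Strict separation gives a functional
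$$(\beta,\gamma,s)\mapsto\beta\cdot a-\gamma\cdot b+\lambda s$$
that is positive on $\mathcal X$ and nonpositive on $\mathcal Y$. Here the separating constant has been absorbed into $b$, using $\sum_\theta\gamma(\theta)=1$.

Letting $s\to-\infty$ shows that $\lambda\ge0$. A small increase in $\lambda$ preserves both inequalities, because $\mathcal X$ is compact and $s\le0$ on $\mathcal Y$. We can therefore rescale so that $\lambda=1$.

The inequality on $\mathcal Y$ gives $a(\theta)\le b(\theta')$ whenever $d(\theta,\theta')\le t$. The inequality on $\mathcal X$ gives
$$\min_{\beta\in P_z}\big[\beta\cdot a-c(z)-\delta\big]>\max_{(\gamma,\bar c)\in\widehat Q_z}\big[\gamma\cdot b-\bar c+\delta\big].$$
Add one constant to all entries of $a$ and $b$, so that the left side is positive and the right side is negative. Doing this for each $z$ proves (a).

(b) Take a $\delta$-confusion with $D(\beta,\gamma)\le t$. Averaging $a_z(\theta)\le b_z(\theta')$ over an optimal coupling yields
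$$c(z)+\delta''\le\beta\cdot a_z\le\gamma\cdot b_z\le\bar c-\delta''\le c(z)+2\delta-\delta''.\qquad\square$$

**Lemma 2 (From the program to a rule).** *Let $0\le\alpha\le1/2$ and $t=\alpha/(1-\alpha)$. There is $\eta>0$, depending only on $O$ and $t$, with the following property. If $(K,a,b)$ satisfies the first two constraints of $LP(t,\cdot)$ and $f\le\alpha N$, then some rule with $|R|\le K$ satisfies*
$$a_z(\theta)-2K\xi\le r^A_\theta(z)\le b_z(\theta)+2K\xi,\qquad \xi=2^ke^{-\eta^2N},$$
*for all $z$, all $\theta$ and all $f$-attacks $A$.*

*Proof.* Choose $\eta$ so that no distance between types lies in $(t,t+2\eta]$. Let $h=N-f$, and let $N_x$ count the peers who report $x$. Call $\theta$ *plausible* if
$$\sum_x\big(O_\theta(x)-N_x/h\big)_+\le\eta.$$
For report $z$, pay the largest $a_z(\theta)$ among the plausible types, or zero if there is none.

If $\theta$ and $\theta'$ are both plausible, then
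$$1+d(\theta,\theta')=\sum_x\max\{O_\theta(x),O_{\theta'}(x)\}\le N/h+2\eta\le1+t+2\eta.$$
Hence $d(\theta,\theta')\le t$. So whenever the true type $\theta$ is plausible, the payment lies in $[a_z(\theta),b_z(\theta)]$.

Given $M$, fix $h\ge N/2$ honest peers, and let $\hat\nu$ be their empirical law. Since $N_x/h\ge\hat\nu(x)$, the true type is plausible whenever $\mathrm{TV}(\hat\nu,O_\theta)\le\eta$. By (3), this fails with probability at most $\xi$. $\square$

**Lemma 3 (From a rule to the program).** *Suppose a rule with $|R|\le K$ is $\delta$-IA against $f$ peers. Let $\alpha'\in(0,1)$ satisfy $\alpha'\le f/N$, and put*
$$t'=\frac{\alpha'}{1-\alpha'},\qquad \xi'=e^{-N\,\mathrm{KL}(f/N\|\alpha')}.$$
*Then $LP(t',\delta-2K\xi')$ has a feasible solution with objective $K$.*

*Proof.* Let $G_z(\lambda)$ be the expectation of $R(z,\cdot)$ when all peers report independently from $\lambda$. Define
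$$U_\theta=\{(1-\alpha')O_\theta+\alpha'\nu:\nu\in\Delta(S)\},\qquad a_z(\theta)=\min_{U_\theta}G_z,\qquad b_z(\theta)=\max_{U_\theta}G_z.$$
These numbers lie in $[-K,K]$. If $d(\theta,\theta')\le t'$, then $U_\theta$ meets $U_{\theta'}$ by (1), so $a_z(\theta)\le b_z(\theta')$.

Given laws $(\nu_\theta)$, consider the following $f$-attack. Select each peer independently with probability $\alpha'$. If at most $f$ are selected, they report independently from $\nu_\theta$. Otherwise, corrupt nobody.

By (4), the law of the reports is within total variation $\xi'$ of $((1-\alpha')O_\theta+\alpha'\nu_\theta)^{\otimes N}$. The corresponding expected rewards differ by at most $2K\xi'$.

Choose each $\nu_\theta$ to attain $a_z(\theta)$. Definition 1 then gives $\beta\cdot a_z\ge c(z)+\delta-2K\xi'$ for $\beta\in P_z$. Choosing each $\nu_\theta$ to attain $b_z(\theta)$ gives $\gamma\cdot b_z\le c(x)-\delta+2K\xi'$ for $x\ne z$ and $\gamma\in P_x$. $\square$

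**Proof of part (i).** Here $t=\alpha/(1-\alpha)<d_\delta\le1$. Lemma 1(a) gives a solution $(K^\circ,a^\circ,b^\circ)$ with margin $\delta+\sigma$. So $K_\infty(\alpha)\le K^\circ$, and the optimum is attained by compactness.

Mix an optimal solution with this one, giving the latter weight $2K^\circ\xi/\sigma$. For large $N$ this weight is at most one. The mixture has margin $\delta+2K^\circ\xi$. Its objective is at most $K^\circ$ and at most $K_\infty(\alpha)+O(\xi)$. Lemma 2 turns it into a $\delta$-IA rule, which proves the upper bound.

For the lower bound, choose $\alpha'\in(0,\alpha)$ so that no distance lies in $(t',t]$. The programs for $t'$ and $t$ then coincide. For large $N$, apply Lemma 3 to an optimal rule, whose payment bound $K$ is at most $K^\circ$. We obtain a solution with margin at least $\delta-2K^\circ\xi'$, where $\xi'=e^{-\Omega(N)}$. Mixing in $(K^\circ,a^\circ,b^\circ)$ with weight $2K^\circ\xi'/\sigma$ restores the margin $\delta$. Hence $K_\infty(\alpha)\le K+O(\xi')$.

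**Proof of part (ii).** Choose $\delta'<\delta$ with $d_{\delta'}=d_\delta$. Suppose a rule with payment bound $K$ is $\delta$-IA against $f$ peers. Lemma 3 with $\alpha'=\alpha^*$ shows that $LP(d_{\delta'},\delta-2K\xi')$ is feasible. By Lemma 1(b), $\delta-2K\xi'\le\delta'$. This is the claim, with $\kappa_0=(\delta-\delta')/2$. $\square$

**Remark 3.** The attacker in Lemma 3 need not be told $\theta$. The selected peers can pool their own observations and use the row of $O$ nearest to their empirical law. By (3), they err with probability at most
$$2^k\big(1-\alpha'+\alpha'e^{-d_{\min}^2/2}\big)^N=e^{-\Omega(N)}.$$
This term is added to $\xi'$. Against such attackers, Theorem 1(i) is unchanged, every fixed share above $\alpha^*$ still needs exponential payments at regular margins, and Theorem 2 holds with other values of $K_0$ and $\kappa$.

### A.3 A Test Based on Variances

In the next lemma, $j$ is the attacker's contribution to a count. It may exceed the gap $(v-u)h$ between the honest means.

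**Lemma 4.** *Let $0\le u<v\le1$ with $u+v\ne1$. There are $\kappa_1,\rho_0>0$ and $C_1\ge1$ with the following property. Suppose $h\ge1$ and $f\ge0$ are integers, $0<\rho\le\rho_0$, and*
$$f\le(v-u+\kappa_1\rho)h.$$
*Then there is $g:\mathbb Z\to\mathbb R$ with $|g|\le C_1e^{C_1h\rho^2}$ such that, for every $j\in\{0,\dots,f\}$,*
$$\big|\mathbb E\,g(\mathrm{Bin}(h,u)+j)\big|\le C_1e^{-\kappa_1h\rho^2},\qquad \big|\mathbb E\,g(\mathrm{Bin}(h,v)+j)-1\big|\le C_1e^{-\kappa_1h\rho^2}.$$

*Proof.* We may assume $u+v<1$. Otherwise, construct $\tilde g$ for the pair $(1-v,1-u)$ and take $g(y)=1-\tilde g(h+f-y)$. Thus
$$\tau=\tfrac12\big(v(1-v)-u(1-u)\big)>0.$$

**The contours.** Consider the rectangle $-\frac1{32}\le\operatorname{Re}\zeta\le\frac12$, $|\operatorname{Im}\zeta|\le2$. Let $\Gamma_+$ and $\Gamma_-$ be the parts of its boundary in the closed right and left half-planes. Orient both from $-2i$ to $2i$. Put
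$$\Psi(\zeta)=\frac{\zeta}{32}-\frac{\zeta^2(1-\zeta)^2}{2}.$$
We claim that
$$\operatorname{Re}\Psi\le-2^{-11}\ \text{ on }\Gamma_+,\qquad \operatorname{Re}(\Psi+\zeta^2)\le-2^{-11}\ \text{ on }\Gamma_-.\tag{5}$$

On the vertical side of $\Gamma_+$, the number $\zeta(1-\zeta)$ is real and at least $1/4$. On the horizontal sides, its real part is at least $4$ and its imaginary part is at most $2$ in absolute value. In both cases its square has real part at least $1/16$. So $\operatorname{Re}\Psi\le\frac1{64}-\frac1{32}$ on $\Gamma_+$.

On $\Gamma_-$, write $\zeta=-x+iy$ with $0\le x\le\frac1{32}$. Then
$$\operatorname{Re}(\Psi+\zeta^2)=-\frac x{32}+\frac{x^2}2-x^3-\frac{x^4}2-y^2\Big(\frac12-3x-3x^2\Big)-\frac{y^4}2\le-\frac x{32}+\frac{x^2}2-\frac{y^4}2.$$
This is at most $-2^{-11}$ when $x=\frac1{32}$, and at most $-8$ when $|y|=2$. This proves (5).

**The function.** For $y\in\mathbb Z$, define
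$$H_y(\zeta)=\exp\Big(\rho\zeta(y-vh)+h\rho^2\big[\tau\Psi(\zeta)-\tfrac12u(1-u)\zeta^2\big]\Big).$$
This function is entire and $H_y(0)=1$. By the residue theorem, we can set
$$g(y)=\operatorname{Re}\frac1{2\pi i}\int_{\Gamma_+}H_y(\zeta)\frac{d\zeta}\zeta=1+\operatorname{Re}\frac1{2\pi i}\int_{\Gamma_-}H_y(\zeta)\frac{d\zeta}\zeta.\tag{6}$$
Use the first expression when $y\le vh$ and the second otherwise. In either case $\operatorname{Re}[\rho\zeta(y-vh)]\le0$ on the contour. The contours are fixed and avoid zero, so $|g|\le C_1e^{C_1h\rho^2}$ for a suitable $C_1$.

**The expectations.** Put $\kappa_1=2^{-12}\tau$. For $\lambda\in\{u,v\}$ and complex $s$ near zero,
$$\log(1-\lambda+\lambda e^s)=\lambda s+\tfrac12\lambda(1-\lambda)s^2+O(|s|^3).$$
Substituting $s=\rho\zeta$ in the binomial moment generating function gives, uniformly on the contours,
$$\begin{aligned}
\mathbb E\,H_{\mathrm{Bin}(h,u)+j}(\zeta)&=\exp\big(\rho\zeta\,(j-(v-u)h)+h\rho^2\tau\Psi(\zeta)+O(h\rho^3)\big),\\
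\mathbb E\,H_{\mathrm{Bin}(h,v)+j}(\zeta)&=\exp\big(\rho\zeta\,j+h\rho^2\tau(\Psi(\zeta)+\zeta^2)+O(h\rho^3)\big).
\end{aligned}$$
Choose $\rho_0$ so that the error terms have modulus at most $\kappa_1h\rho^2/2$.

On $\Gamma_+$ we have $0\le\operatorname{Re}\zeta\le\frac12$ and $j-(v-u)h\le\kappa_1\rho h$. By (5), the real part of the first exponent is at most $(\frac12-2+\frac12)\kappa_1h\rho^2=-\kappa_1h\rho^2$.

On $\Gamma_-$ we have $\operatorname{Re}\zeta\le0$ and $j\ge0$, so the second exponent obeys the same bound.

Take expectations in the respective expressions of (6). Enlarging $C_1$ if necessary gives both estimates. $\square$

### A.4 Proof of Theorem 2

**Upper bound.** Suppose $f\ge\alpha^*N$ and $K_N(f)\le K$. Theorem 1(ii) and (4) give $K\ge\kappa_0e^{2(f-\alpha^*N)^2/N}$. For $K\ge1/\kappa_0$, it follows that $f\le\alpha^*N+\sqrt{N\log K}$.

**Target rewards.** For the lower bound, write $d=d_{\min}$, so that $1-\alpha^*=1/(1+d)$. Apply Lemma 1(a) with $t=0$ and put $w_z=a_z\le b_z$. The rewards $w_z(\theta)$ satisfy the inequalities of Definition 1 with margin $\delta+\sigma$. It therefore suffices to construct a rule with
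$$|r^A_\theta(z)-w_z(\theta)|\le\sigma\qquad\text{for all }z,\ \theta\text{ and }f\text{-attacks }A.\tag{7}$$
Let $W=\max_{z,\theta}|w_z(\theta)|$.

**Candidate lists.** For $\nu\in\Delta(S)$, define
$$\varphi_\theta(\nu)=\sum_x\big((1-\alpha^*)O_\theta(x)-\nu(x)\big)_+,\qquad \mathcal L(\nu)=\{\theta:\varphi_\theta(\nu)\le\eta\}.$$
Each $\varphi_\theta$ is 1-Lipschitz in total variation. Every set $I\subseteq\mathcal L(\nu)$ of two or three types satisfies
$$\sum_x\max_{\theta\in I}O_\theta(x)\le(1+d)(1+3\eta).$$
By (N1), we can fix $\eta>0$ so that every list has at most two types, and two types on one list are at distance $d$.

For each closest pair, fix an order $(\theta,\theta')$ and a set $V$ as in (N2). Take constants in Lemma 4 that work for all the resulting pairs $(u,v)=(O_\theta(V),O_{\theta'}(V))$.

**Parameters.** Let $\ell_0\le\ell\le\rho_1^2N$, where the constants $\ell_0\ge1$ and $\rho_1\in(0,\rho_0]$ are chosen below. Put
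$$\rho=\sqrt{\ell/N},\qquad J=\Big\lceil\frac{9(C_1+1)}{2\eta^2}\,\ell\Big\rceil,\qquad f=\Big\lfloor\alpha^*N+\frac{\kappa_1\rho N}{16}\Big\rfloor,\qquad h=N-J-f.$$
Since $J=O(\rho^2N)$, a small enough $\rho_1$ ensures
$$J\le\tfrac N8\min\{1,\kappa_1\rho\},\qquad f/N-\alpha^*\le\min\{\tfrac18,\tfrac\eta3\}.$$
Because $\alpha^*\le\frac12$, we have $h\ge N/4$. Moreover,
$$f-dh=(1+d)(f-\alpha^*N)+dJ\le\kappa_1\rho N/4\le\kappa_1\rho h.$$
So Lemma 4 supplies a function $g_{\theta\theta'}$ for each closest pair.

**The rule.** Sample $J$ peers uniformly without replacement. Let $\hat\nu$ be the empirical law of their reports. For report $z$, pay as follows.

- If $\mathcal L(\hat\nu)$ is empty, pay zero.
- If $\mathcal L(\hat\nu)=\{\theta\}$, pay $w_z(\theta)$.
- If $\mathcal L(\hat\nu)=\{\theta,\theta'\}$, pay $w_z(\theta)+\big(w_z(\theta')-w_z(\theta)\big)\,g_{\theta\theta'}(Y)$. Here $Y$ counts the unsampled peers whose reports lie in the set $V$ of this pair.

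Every payment has absolute value at most $3WC_1e^{C_1\ell}$. Averaging over the sample gives a deterministic rule with the same bound.

**The true type is usually listed.** Condition on the true type $\theta_*$, the corrupted set and its reports. Let $\nu$ be the empirical law of all $N$ reports, and let $\nu_H$ be that of $N-f$ fixed honest peers. Then $\nu\ge(1-f/N)\nu_H$ coordinatewise, and hence
$$\varphi_{\theta_*}(\hat\nu)\le(f/N-\alpha^*)_++\mathrm{TV}(\nu_H,O_{\theta_*})+\mathrm{TV}(\hat\nu,\nu).$$
The first term is at most $\eta/3$. Apply (3) to the other two, using $N-f\ge J$. This gives
$$\Pr[\theta_*\notin\mathcal L(\hat\nu)]\le2^{k+1}e^{-2J\eta^2/9}\le2^{k+1}e^{-(C_1+1)\ell}.$$

**The expected payment is accurate.** Given the sample, at least $h$ unsampled peers are honest. Take the first $h$ of them, and condition also on all other reports. The list is now fixed. There are exactly $f$ other unsampled peers. So if the list has two types, $Y$ has the law of $\mathrm{Bin}(h,O_{\theta_*}(V))+j$ for some $j\in\{0,\dots,f\}$.

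If $\theta_*$ is listed, Lemma 4 puts the conditional expected payment within $2WC_1e^{-\kappa_1\ell/4}$ of $w_z(\theta_*)$. If it is not listed, the difference is at most $4WC_1e^{C_1\ell}$. Therefore
$$|r^A_{\theta_*}(z)-w_z(\theta_*)|\le2WC_1e^{-\kappa_1\ell/4}+2^{k+3}WC_1e^{-\ell}.$$
A large enough constant $\ell_0$ now gives (7).

Finally, take $\ell=(\log K)/(2C_1)$. For large $K_0$ and small $\kappa$, the range $K_0\le K\le e^{\kappa N}$ ensures $\ell_0\le\ell\le\rho_1^2N$. It also makes the payment bound $3WC_1\sqrt K$ at most $K$, and it gives
$$f\ge\alpha^*N+\tfrac{\kappa_1}{16}\sqrt{N\ell}-1\ge\alpha^*N+\kappa\sqrt{N\log K}.\qquad\square$$

### A.5 Proof of Theorem 3

(a) The set $\Pi_\epsilon$ is compact and convex. Hence $P_\bot=\Pi_\epsilon$, and for $x\in S\setminus\{1\}$ the set $P_x$ consists exactly of the posteriors of priors in $\Pi_\epsilon$.

Beliefs in $P_0$ and $P_\bot$ give positive mass to type $0$. Beliefs in $P_{F_j}$ are supported on $\{F_j,1\}$ and give positive mass to $F_j$. It follows that $e_1\notin Q_1$. A mixture in $Q_{F_j}$ with no mass on type $0$ has no mass on $F_j$, so it is not in $P_{F_j}$. Only the report $z=0$ remains.

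The sets $P_{F_j}$ and $P_1$ contain $e_{F_j}$ and $e_1$, respectively. Their convex hull is thus the whole face of $\Delta(\Theta)$ on which type $0$ has no mass. Consequently, $\beta\in P_0$ belongs to $Q_0$ exactly when some $\pi'\in\Pi_\epsilon$ satisfies
$$\frac{\beta(\theta)}{\beta(0)}\ge\frac{\pi'(\theta)}{\pi'(0)}\qquad\text{for all }\theta\ne0.\tag{8}$$

The ratios on the left are maximized simultaneously by the prior that moves mass $\epsilon$ from type $0$ to type $1$. Their maxima are
$$\frac{(1-\mu_j)p_j}{p_0-\epsilon}\quad\text{for }\theta=F_j,\qquad\frac{q(0)\,\epsilon}{p_0-\epsilon}\quad\text{for }\theta=1.$$

On the right, returning mass from type $1$ to type $0$ lowers every ratio. We may therefore take $\pi'(0)=p_0$, $\pi'(F_j)=p_j-s_j$ and $\pi'(1)=\sum_js_j\le\epsilon$, with $0\le s_j\le p_j$. Then (8) becomes
$$s_j\ge\frac{p_j(\mu_jp_0-\epsilon)}{p_0-\epsilon}\quad\text{for all }j,\qquad\sum_js_j\le\frac{q(0)\,p_0\,\epsilon}{p_0-\epsilon}.$$
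Taking each $s_j$ as small as possible shows that these conditions have a solution exactly when (2) fails.

(b) The distances are
$$d(0,F_j)=\mu_j,\qquad d(F_j,F_l)=\max\{\mu_j,\mu_l\}\ \ (j\ne l),\qquad d(0,1)=1-q(0),$$
$$d(F_j,1)=1-\min\{q(0),1-\mu_j\}-\min\{q(F_j),\mu_j\}.$$
This gives the formula for $d_{\min}$. Separation gives $d_\delta\ge d_{\min}$.

For the reverse inequality, the cost condition in Definition 3 is automatic. The confusion with $z=F_j$, $\beta=e_{F_j}$ and $\gamma=e_1$ gives $d_\delta\le d(F_j,1)$. Next take $z=0$ and $\beta\in P_0$, and form $\gamma$ by moving all mass of type $0$ to one type $\theta\ne0$. Then $\gamma$ lies on the face described in (a), so $\gamma\in Q_0$ and $d_\delta\le d(0,\theta)$. Hence $d_\delta\le d_{\min}$.

(c) Among any three types, one can produce an observation that the other two cannot. It is type $1$ if that type is present, and otherwise any flag. The coordinatewise maximum of the other two rows already sums to at least $1+d_{\min}$. The extra observation makes the inequality strict, which proves (N1).

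For (N2), note that $d_{\min}\le\mu_1<1$. An optimal test therefore qualifies whenever one of its two probabilities is $0$ or $1$. Taking the complement of a test reverses the order of the pair.

For a pair containing type $0$, use $\{0\}$. For two flags, use the observation of a flag with the larger detection probability. For $(F_j,1)$, one of $\{0\}$, $\{F_j\}$ and $\{0,F_j\}$ is optimal. The last has probability one under $F_j$. The first two have probability sums $1-\mu_j+q(0)$ and $\mu_j+q(F_j)$, which differ from one by assumption. $\square$

### A.6 Proof of Proposition 2

Suppose $\alpha=f/N\ge s/(1+s)$. By (1), there are $\nu$ and $\nu'$ with
$$(1-\alpha)\beta O+\alpha\nu=(1-\alpha)\gamma O+\alpha\nu'.$$
Let $f$ fixed peers report from $\nu$ in one attack and from $\nu'$ in another. Under a pairwise rule, report $z$ has the same expected reward under $\beta$ and the first attack as under $\gamma$ and the second. Definition 1 requires this reward to be at least $c(z)+\delta$ and at most $-\delta$, which is a contradiction.

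In the lossy-channel model, take $z=0$ and $\gamma=p$, and let $\beta$ be the principal posterior after observing $0$. Then $\gamma$ is a mixture in which $\beta$ has weight $1-\sum_jp_j\mu_j$. Hence $s\le\sum_jp_j\mu_j$. $\square$
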